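# The Cost of Blockwise Constructions of Doubly Disjunct Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical codes for pooled PCR testing can be built from doubly disjunct block designs. Kwan and Wang obtain such a design from any disjunct design by performing every test twice. We ask whether some other rule, applied to each block separately and valid for every $d$-disjunct design on $t$ tests, can be cheaper. For every fixed $d\ge4$, we show that any such rule needs $(2-o(1))t$ tests. For $d=2$ and $d=3$ we obtain the lower bounds $1.58t$ and $1.88t$ for large $t$, while $t+O(\log t)$ tests suffice for $d=1$. We also study rules that produce $r$-fold disjunct designs. For large fixed $d$, repeating each test $r$ times is asymptotically optimal when $r\le cd^2/\log^2d$, where $c>0$ is absolute, and it is not when $r>2(d+1)^2$. A corresponding threshold holds for blocks of any bounded density.

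## I. Introduction

A PCR test reports how many amplification cycles pass before viral material is detected. This count is the Ct value, and it is $\infty$ for a healthy specimen. In the model of Wang, Gabrys and Vardy [1], pooling specimens takes the minimum of their Ct values, and inserting a specimen late adds the delay to its value. A schedule matrix $S$ of delays thus sends a vector $\vec x$ of $n$ Ct values to the $t$ outcomes
$$(S\odot\vec x)_i=\min_j\,(S_{ij}+x_j).$$
It is a $(t,n,d)$-tropical code if this map is injective on vectors with at most $d$ finite entries.

The tests that contain a given person form that person's block. A family of blocks is $d$-disjunct if no $d$ blocks cover another, and $d$-doubly disjunct if they always miss at least two of its tests. The second property yields tropical codes for $d+1$ infected persons [1]. Kwan and Wang [2] pass from the first property to the second by the map
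$$B\longmapsto\{2x:x\in B\}\cup\{2x-1:x\in B\}.\tag{1}$$
They note that the idea extends to $r$ copies. They also note that it is not optimal, because the doubled Fano plane admits a further block.

The attraction of (1) is that it is *blockwise*. A person's new tests depend only on that person's old tests, and one rule serves every design. Doubling nevertheless looks expensive. In coding theory, one parity bit raises the minimum distance from one to two. Is there an analogous rule for disjunct designs?

We show that for each fixed $d\ge4$ there is none: as $t\to\infty$, no blockwise rule improves on the factor 2. No linearity, monotonicity or computability is assumed. For large $d$, we then locate, up to a factor $O(\log^2d)$, the value of $r$ at which $r$-fold repetition stops being asymptotically optimal.

**Notation.** Calligraphic letters denote families of sets. We write $\mathsf P$ and $\mathsf E$ for probability and expectation, $I$ for mutual information and $h$ for binary entropy. Logarithms other than $\ln$ are to base 2. A *$p$-random subset* contains each element independently with probability $p$. We abbreviate $A\cup\{x\}$ and $A\setminus\{x\}$ to $A+x$ and $A-x$.

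## II. Summary of Existing Results

**Definition 1.** A design $\mathcal F\subset2^{[t]}$ is *$r$-fold $d$-disjunct* if $|Z\setminus(B_1\cup\dots\cup B_d)|\ge r$ for all distinct $Z,B_1,\dots,B_d\in\mathcal F$. The cases $r=1$ and $r=2$ are called $d$-disjunct and $d$-doubly disjunct.

**Theorem 1** (Theorem 31 in [1]). *Every $(d-1)$-doubly disjunct design with $n$ blocks in $[t]$ is the support of a $(t,n,d)$-tropical code.*

Designs with $r\ge2$ have also been studied as superimposed distance codes [3] and error-detecting pooling designs [4]. Let $R_r(d)$ be the limit superior of $t^{-1}\log|\mathcal F|$ for a largest $r$-fold $d$-disjunct design in $[t]$. Random designs give $R_1(d)=\Omega(1/d^2)$, and $R_1(d)=O(\log d/d^2)$ by [5], [6].

The closest precedents we know for our question are due to Elias [7] and to Peterson and Rabin [8]. They found that repetition cannot be improved upon for checking a bitwise AND or OR when codewords are processed one coordinate at a time. Our rules need not respect unions in any way. We know of no earlier lower bound for them beyond the one that follows from injectivity on blocks of equal size.

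Our proofs borrow two ideas from bounds on disjunct designs. One is to split a block into parts that other blocks cover [9]. The other is to spend some blocks on covering the crowded tests first [5], [6].

We also need intersection theorems. Let $w_p(k,s)$ be the supremum of the probability that a $p$-random subset of a finite set lies in $\mathcal A$. Here $\mathcal A$ ranges over the down-closed families in which any $k$ members, repetitions allowed, leave at least $s$ elements uncovered. The complements of the members form a $k$-wise $s$-intersecting family. Frankl [10] proved that a 3-wise 3-intersecting family on $N$ points has at most $2^{N-3}$ members, so
$$w_{1/2}(3,3)\le1/8.\tag{2}$$
For integers $s\ge2$ and $i\ge0$, the weighted Ahlswede–Khachatrian theorem [11], [12] gives
$$w_{1-q}(2,s)\le\mathsf P\big(\mathrm{Bin}(s+2i,q)\ge s+i\big)\quad\text{if }\ \tfrac{i}{s+2i-1}\le q\le\tfrac{i+1}{s+2i+1}.\tag{3}$$

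Finally, consider the Z-channel that always preserves a 0 and preserves a 1 with probability $p$. With a $\mathrm{Bern}(\pi)$ input, its mutual information is $J(\pi,p)=h(\pi p)-\pi h(p)$, which is increasing in $p$. Its capacity is
$$C(p)=\max_\pi J(\pi,p)=\log\big(1+p(1-p)^{(1-p)/p}\big).$$
Keeping only the divergence contributed by the output 1 gives
$$J(\pi,p)\ge p\pi\log(1/\pi)\ge p\,h(\pi)/2\qquad(\pi\le1/2).\tag{4}$$

## III. Result I: Doubling Is Asymptotically Optimal for $d\ge4$

### A. Definition

**Definition 2.** For $0<\omega\le1$, let $\mathcal D=\{B\subset[t]:|B|\le\omega t\}$. A map $f:\mathcal D\to2^{[T]}$ is a *$(d,r)$-amplifier* if
$$|f(Z)\setminus(f(B_1)\cup\dots\cup f(B_d))|\ge r$$
whenever $Z,B_1,\dots,B_d$ are distinct blocks of a $d$-disjunct design contained in $\mathcal D$. With $T_{\min}$ the least possible $T$, put
$$\tau(d,r,\omega)=\liminf_{t\to\infty}T_{\min}/t.$$

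From now on, elements of $[t]$ are called *vertices* and elements of $[T]$ are called *tests*. A collection of $d+1$ blocks is $d$-disjunct exactly when each has a *private* vertex, one lying in none of the others.

**Theorem 2.** *For every $d\ge4$ we have $\tau(d,2,1)=2$. Moreover, $\tau(3,2,1)>1.88$, $\tau(2,2,1)>1.58$ and $\tau(1,2,1)=1$.*

The lower bounds rest on three lemmas. We first discard vertices whose removal frees at least $r$ tests. Each remaining vertex can then often be recognized from a random part of $f(Z)$, and this takes more information than a cheap amplifier can carry.

### B. Covering the image of a block

Fix $d,r,\omega$, a number $0<\pi<\omega$, and suppose that
$$\tau(d,r,\omega)<\lambda<r.\tag{5}$$
For some $\gamma>0$ and infinitely many $t$, there is then an amplifier $f$ with $T\le(\lambda-\gamma)t$. All limits are taken along these $t$, with the other parameters fixed. Set $f(B)=\emptyset$ for $B\notin\mathcal D$, and let $\mu_W$ be the law of a $\pi$-random subset of $W$.

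A test $y$ is *alive* on $A\subset[t]$ if there is a *witness* $W\subset A$ with
$$|W|\ge t^{3/4},\qquad\mu_W\{B:y\in f(B)\}\ge t^{-2}.$$
The set $L(A)$ of tests alive on $A$ is increasing in $A$. Choose $X$ to maximize $\lambda|X|-|L(X)|$, and write $L=L(X)$. Comparing $X$ with $[t]$ and with $X-x$ gives
$$|X|\ge\gamma t/\lambda,\qquad|L|<\lambda|X|,\qquad|L\setminus L(X-x)|\le r-1\quad(x\in X).\tag{6}$$
Let $\mathcal W$ consist of $X$ and, for each $x\in X$ and $y\in L(X-x)$, one witness for $y$ inside $X-x$. Then $|\mathcal W|\le tT+1$. All sets of vertices below are subsets of $X$. Put $\rho_y=\mu_X\{B:y\in f(B)\}$.

A *scene* consists of a block $Z$ and blocks $M_1,\dots,M_m$, called *masks*. Write $M=\bigcup_iM_i$ and $Y=Z\cup M$. The scene is *regular* if

- all its blocks lie in $\mathcal D$, and $f(Z)\subset L$;
- each mask has at least $\sqrt t$ vertices outside $Z$ and the other masks;
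- $|W\setminus Y|\ge t^{2/3}$ for every $W\in\mathcal W$.

For fixed $m\ge0$ and $0\le\epsilon<1-\pi$, a *random scene* is drawn as follows. Let $U$ be an $\epsilon$-random subset of $X$. Given $U$, the masks are independent $\frac\pi{1-\epsilon}$-random subsets of $X\setminus U$. Independently, $Z\sim\mu_X$.

A random scene is regular with probability $1-o(1)$. Indeed, $\mathsf P(f(Z)\not\subset L)\le Tt^{-2}$. The other conditions follow from Chernoff and union bounds, since distinct vertices behave independently and every block has marginal law $\mu_X$.

**Definition 3.** Fix a scene and a vertex $x\in Z\setminus M$. A block $B$ *serves* a set of tests $Q$ against $V\subset X$ if
$$B\in\mathcal D,\quad x\notin B,\quad Q\subset f(B),\quad|B\setminus Y|\ge\sqrt t,\quad B\cap V\subset Z.$$
The set $Q$ is *$x$-coverable* if, with probability at least $t^{-3}$, some block serves it against a $t^{-1/8}$-random set $V$.

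Subsets of an $x$-coverable set are $x$-coverable. The last two conditions on $B$ are there to provide private vertices.

**Lemma 1.** *Let $t$ be large, let a regular scene have $m$ masks, and let $x\in Z\setminus M$. If $m+k\le d$ and $Q_1,\dots,Q_k$ are $x$-coverable, then*
$$\Big|f(Z)\setminus\Big(\bigcup_if(M_i)\cup\bigcup_jQ_j\Big)\Big|\ge r+d-m-k.$$

**Proof.** Suppose first that $m+k=d$. Take independent $t^{-1/4}$-random sets $V_0,\dots,V_k$, and for $1\le j\le k$ put $V^{(j)}=\bigcup_{i\ne j}V_i$. Let $a_j$ be the probability that some block serves $Q_j$ against $V^{(j)}$.

The union of $N=\lfloor t^{1/8}/d\rfloor$ independent copies of $V^{(j)}$ is a random set of density at most $t^{-1/8}$. A block that serves against the union serves against each copy. Hence $a_j^N\ge t^{-3}$, and $a_j=1-o(1)$.

When a serving block $B_j$ exists, choose it as a function of $V^{(j)}$, so that it is independent of $V_j$. With probability $1-o(1)$, all the $B_j$ exist, each $V_j$ meets $B_j\setminus Y$, and $V_0$ contains, for each mask, one of its vertices outside the rest of the scene. Fix such an outcome.

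Because $B_i\cap V^{(i)}\subset Z$, the vertices just found are private in the collection $Z,M_1,\dots,M_m,B_1,\dots,B_k$. The vertex $x$ is private to $Z$. These $d+1$ blocks therefore form a $d$-disjunct design, and Definition 2 gives the bound $r$.

For the general case, we claim that $\{y\}$ is $x$-coverable whenever $y\in L(X-x)$. Let $W\in\mathcal W$ be its witness, and draw $B\sim\mu_W$. Since $|W\setminus Y|\ge t^{2/3}$, the first four conditions of Definition 3 hold with probability at least $t^{-2}-e^{-\Omega(t^{2/3})}\ge t^{-3}$. Since $\pi+t^{-1/8}\le1$, we can couple $B$ and $V$ to be disjoint. This proves the claim. The same argument with $W=X-x$ shows that $\emptyset$ is $x$-coverable.

Now suppose that at most $r-1+(d-m-k)$ tests of $f(Z)$ are uncovered. By (6), at most $r-1$ of them lie outside $L(X-x)$. Adding $d-m-k$ coverable singletons or empty sets then leaves at most $r-1$ tests uncovered, contrary to the first case. ∎

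### C. Sets that cannot be covered carry information

The next proof reveals a few random coordinates and resamples from the posterior law, a device familiar from inference problems [13].

**Lemma 2.** *In a random scene, let $\Phi$ be a function of $(U,M_1,\dots,M_m)$. Let $\Gamma\subset X$ be determined by $\Phi$, with $\mathsf E|\Gamma|=\Theta(t)$. Assume that $\mathsf P(v\notin M\mid\Phi)=\kappa$ for all $v\in\Gamma$, where $\kappa>0$ is constant. Let $Q\subset f(Z)$ be generated from $(Z,\Phi)$ and fresh randomness. For an independent uniform $x\in X$, put*
$$\sigma=\mathsf P\big(Q\text{ is not }x\text{-coverable}\ \big|\ x\in(\Gamma\cap Z)\setminus M\big).$$
*Then $J(\pi,\sigma)\,\mathsf E|\Gamma|\le I(Z;Q\mid\Phi)+o(t)$.*

**Proof.** Take an independent $t^{-1/8}$-random set $V$, and let $\Psi=(\Phi,Q,V,Z\cap V)$. Draw $B$ from the law of $Z$ given $\Psi$, conditionally independently of everything else. Then $Q\subset f(B)$ and $B\cap V=Z\cap V$.

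Given $\Phi$, the set $M$ is independent of $(Z,Q,V,B)$. Thus $(B,M)$ has the same law as $(Z,M)$. With probability $1-o(1)$, therefore, $B\in\mathcal D$ and both $|B\setminus M|$ and $|Z\setminus M|$ are within $t^{2/3}$ of $\pi|X\setminus M|$. Call such outcomes typical.

Let $G$ be the event that $x\in(\Gamma\cap Z)\setminus M$ and $Q$ is not $x$-coverable. A typical outcome in $G\cap\{x\notin B\}$ is of one of two kinds.

- If $|B\setminus Y|\ge\sqrt t$, then $B$ serves $Q$ against $V$. As $V$ is independent of $(x,Z,M,Q,\Phi)$, these outcomes have probability at most $t^{-3}$.
- Otherwise $|Z\setminus(M\cup B)|=|Z\setminus M|-|B\setminus M|+|B\setminus Y|\le3t^{2/3}$. The independent uniform vertex $x$ falls in so small a set with probability $o(1)$.

Put $a=\mathsf P(x\notin Z\mid\Psi,x)$. We have shown that $\mathsf E[a\mathbf 1_G]=\mathsf P(G,\,x\notin B)\le\delta^2$ for some positive $\delta=o(1)$. The bit $\xi=\mathbf 1\{a\le\delta\}$ therefore satisfies
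$$\mathsf P(G,\ \xi=0)\le\delta,\qquad\mathsf P(x\notin Z,\ \xi=1)\le\delta.$$
Given $x\in\Gamma$, the event $x\notin M$ is independent of $(Z,\Psi,x)$, by the assumption on $\kappa$. Hence
$$\mathsf P(\xi=1\mid x\in\Gamma\cap Z)\ge\sigma-o(1),\qquad\mathsf P(\xi=1\mid x\in\Gamma\setminus Z)=o(1).$$
Write $Z_v=\mathbf 1\{v\in Z\}$. Uniform continuity of mutual information gives $I(Z_x;\xi\mid x\in\Gamma)\ge J(\pi,\sigma)-o(1)$.

The bits $Z_v$ are independent of each other and of $(\Phi,x)$. By data processing and superadditivity of information for independent inputs,
$$\mathsf E|\Gamma|\cdot I(Z_x;\xi\mid x\in\Gamma)\le\sum_\phi\mathsf P(\Phi=\phi)\sum_{v\in\Gamma(\phi)}I(Z_v;\Psi\mid\Phi=\phi)\le I(Z;\Psi\mid\Phi).$$
The right side is at most $I(Z;Q\mid\Phi)+\mathsf E|V|$, and $\mathsf E|V|=o(t)$. ∎

### D. The lower bound

**Lemma 3.** *Let $m\ge0$, $k\ge1$, $m+k\le d$, $0<p<1$ and $0<\pi<\omega$. With $w=w_p(k,r+d-m-k)$,*
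$$\tau(d,r,\omega)\ge\min\left\{r,\ \frac{(1-\pi)^mJ(\pi,1-w)}{\max_{\rho}(1-\rho)^mJ(\rho,p)}\right\}.$$

**Proof.** If $\tau<r$, take any $\lambda$ as in (5) and a random scene with $\epsilon=0$. Let $\Phi=(M_1,\dots,M_m)$ and $\Gamma=X\setminus M$, so that $\kappa=1$. Let $Q$ be a $p$-random subset of $(f(Z)\cap L)\setminus\bigcup_if(M_i)$.

In a regular scene, Lemma 1 shows that $Q$ is $x$-coverable with probability at most $w$. Thus $\sigma\ge1-w-o(1)$. A test $y$ avoids the images of all masks with probability $(1-\rho_y)^m$, and each such test is observed through an independent Z-channel. Lemma 2 now gives
$$(1-\pi)^m|X|\,J(\pi,1-w)\le\sum_{y\in L}(1-\rho_y)^mJ(\rho_y,p)+o(t).$$
Apply $|L|<\lambda|X|$, let $t\to\infty$, and let $\lambda$ decrease to $\tau$. ∎

**Proof of Theorem 2.** Take $r=2$, $\omega=1$ and $m=0$ in Lemma 3, and optimize $\pi$. This yields $\tau\ge\min\{2,\,C(1-w)/C(p)\}$. We use the following parameters.

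| $d$ | $k$ | $p$ | bound on $w$ | resulting ratio |
|---|---|---|---|---|
| $\ge4$ | 3 | $1/2$ | $1/8$, by (2) | $2.24\ldots$ |
| 3 | 2 | $5/8$ | $155277/8^7$, by (3) with $s=3$, $i=2$ | $1.882\ldots$ |
| 2 | 2 | $2/3$ | $1/9$, by (3) with $s=2$, $i=0$ | $1.584\ldots$ |

The map (1) supplies the upper bound $\tau\le2$.

For $d=1$, an amplifier is injective on blocks of size $\lfloor t/2\rfloor$, so $\tau\ge1$. For the converse we combine the checksums of Berger [14] and of Graham and Sloane [15]. Keep $B$ and append the binary expansion of $(|B|,\sum_{x\in B}x)$, writing each bit as $1100$ or $0011$. This adds $O(\log t)$ tests. If two blocks have different checksums, each has two new tests that the other lacks. If distinct blocks $Z,B$ have equal checksums, then already $|Z\setminus B|\ge2$. ∎

## IV. Result II: The Threshold for $r$-fold Repetition

**Theorem 3.** *There are absolute constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$, $r\ge1$ and $0<\omega\le1$, with $H=h(\min\{\omega,1/2\})$,*
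$$\min\Big\{r,\ \frac{c\,d^2H}{\log^2d}\Big\}\le\tau(d,r,\omega)\le\min\big\{r,\ 2(d+1)^2H\big\}.$$
*If $\omega\le1/d$, the lower bound holds with $\log d$ in place of $\log^2d$.*

Lemma 3 will handle $\omega\le1/d$. For denser blocks its masks cover almost every vertex, so we instead use masks that all avoid a small random set $U$. Three more lemmas are needed.

### A. Auxiliary estimates

The first is a case of Frankl's random walk bound (see [10]). We include a proof.

**Lemma 4.** *For $k\ge3$ we have $w_{2/k}(k,k)\le1/2$.*

**Proof.** Let $p=2/k$. Suppose $\mathcal A_1,\dots,\mathcal A_k$ are down-closed, and every choice of one member from each leaves at least $s$ elements uncovered. We show by induction on the ground set that the product of their $p$-biased measures is at most $2^{-s}$. The lemma is the case of equal families and $s=k$.

The claim is clear if $s\le0$, if some family is empty, or if the ground set is empty. Otherwise fix an element $y$. Let $a_i$ and $b_i$ be the measures, on the remaining elements, of $\{A\in\mathcal A_i:y\notin A\}$ and $\{A-y:y\in A\in\mathcal A_i\}$. Then $b_i\le a_i$ and $a_i>0$. By induction,
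$$\prod_ia_i\le2^{1-s},\qquad b_j\prod_{i\ne j}a_i\le2^{-s}\quad\text{for each }j.$$
So $u=\max\{1/2,\max_jb_j/a_j\}$ satisfies $u\prod_ia_i\le2^{-s}$. The product of the measures is at most $(1-p+pu)^k\prod_ia_i$. Finally, $(1-p+pu)^k\le u$ holds at $u=1/2$ and at $u=1$, and between them by convexity. ∎

The next two lemmas use the setting of Section III-B, with $\pi\le1/256$ and $0<\epsilon\le1/2$. A test $y$ *reports* a vertex $x$ if $\rho_y>0$ and $\mathsf P(x\in Z\mid y\in f(Z))\ge3/4$. Define
$$v_y=\frac1\pi\sum_{x:\ y\text{ reports }x}\mathsf P\big(x\in Z,\ y\in f(Z)\big).$$

**Lemma 5.** *We have $v_y\le1$. If $\rho_y\le\pi/2$, then $v_y\le1/2$.*

**Proof.** Suppose $y$ reports $j$ vertices. If $j\le1$, then $v_y\le\min\{1,\rho_y/\pi\}$.

Let $j\ge2$. The law of $Z$ given $y\in f(Z)$ has divergence $\log(1/\rho_y)$ from the product measure $\mu_X$. This is at least the sum of the divergences of its marginals, and hence at least $j(\frac34\log(1/\pi)-1)$. Therefore $\rho_y\le(2\pi^{3/4})^j$, and
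$$v_y\le j(2\pi^{3/4})^j/\pi\le8\sqrt\pi\le1/2.\qquad∎$$

Let $\rho_y(U)$ be the probability that $y\in f(B)$ for a $\frac\pi{1-\epsilon}$-random subset $B$ of $X\setminus U$. Put
$$\Delta_{x,y}=\rho_y(U+x)-\rho_y(U-x),\qquad\rho_{y|x}=\mathsf P(y\in f(Z)\mid x\notin Z).$$

**Lemma 6.** *For an $\epsilon$-random set $U$,*
$$\mathsf E\rho_y(U)=\rho_y,\quad\operatorname{Var}\rho_y(U)\le\epsilon,\quad\mathsf E\Delta_{x,y}=\frac{\rho_{y|x}-\rho_y}{1-\epsilon},\quad\sum_{x\in X}\operatorname{Var}\Delta_{x,y}\le\epsilon.$$

**Proof.** Expand $\mathbf 1\{y\in f(B)\}=\sum_{A\subset X}c_A\prod_{x\in A}\chi_x(B)$, where $\chi_x(B)=(\mathbf 1\{x\in B\}-\pi)/\sqrt{\pi(1-\pi)}$. The products are orthonormal under $\mu_X$, so $c_\emptyset=\rho_y$ and $\sum_Ac_A^2\le1$. With $a=\sqrt{\pi/(1-\pi)}$, we also have $\rho_{y|x}=\rho_y-ac_{\{x\}}$.

Averaging over $B$ given $U$ yields $\rho_y(U)=\sum_Ac_A\prod_{x\in A}\psi_x$, where $\psi_x=-a$ for $x\in U$ and $\psi_x=a\epsilon/(1-\epsilon)$ otherwise. The $\psi_x$ are independent, with mean zero and variance $\nu=a^2\epsilon/(1-\epsilon)\le\epsilon$. This gives the first two assertions. Next,
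$$\Delta_{x,y}=-\frac a{1-\epsilon}\sum_{A\ni x}c_A\prod_{x'\in A-x}\psi_{x'},$$
which gives the third. It also gives
$$\sum_x\operatorname{Var}\Delta_{x,y}=\frac{a^2}{(1-\epsilon)^2}\sum_{|A|\ge2}|A|\,\nu^{|A|-1}c_A^2\le\frac{2\nu a^2}{(1-\epsilon)^2}\le\epsilon.\qquad∎$$

### B. Bounds on the number of tests

**Proof of Theorem 3.** *Upper bound.* Repetition gives $\tau\le r$. For the other bound, let the sets $f(B)$, $B\in\mathcal D$, be independent $\frac1{d+1}$-random subsets of $[T]$. For distinct blocks, a given test lies in $f(Z)\setminus\bigcup_if(B_i)$ with probability at least $1/(e(d+1))$. Since $|\mathcal D|\le2^{Ht}$, the probability that some tuple has fewer than $r$ such tests is at most
$$2^{(d+1)Ht}\,T^{r-1}\exp\Big(-\frac{T-r+1}{e(d+1)}\Big).$$
This tends to zero for $T=\lceil2(d+1)^2Ht\rceil$, because $e\ln2<2$.

*Lower bound for $\omega\le1/d$.* Apply Lemma 3 with $\pi=\omega/2$, $m=k=\lfloor d/3\rfloor$ and $p=2/k$. Lemma 4 gives $w\le1/2$. Also $(1-\pi)^m\ge1/2$, so by (4) the numerator is at least $H/16$. With $u=m\rho$,
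$$(1-\rho)^mJ(\rho,p)\le e^{-u}h(pu/m)\le\frac pm\,ue^{-u}\log\frac{em}{pu}=O\Big(\frac{\log d}{d^2}\Big)$$
uniformly in $\rho$. The bound follows.

*Lower bound for general $\omega$.* Set
$$m=k=\lfloor d/5\rfloor,\quad p=\frac2k,\quad\epsilon=d^{-8},\quad\theta=\frac{224\ln d}k,\quad\pi=\frac{\min\{\omega,1/2\}}{128},\quad\Lambda=\frac{h(\pi)}{h(p\theta)}.$$
Take $d_0$ so large that $\theta\le1/4$. We have $\Lambda=\Omega(d^2H/\log^2d)$ and $\Lambda\le d^2h(\pi)$. It is enough to derive a contradiction from $\tau<\lambda<\min\{r,\Lambda/32\}$. Under this assumption, (6) gives
$$|L|\le d^2h(\pi)|X|.\tag{7}$$

Draw a random scene and an independent uniform $x\in X$. Put $U^+=U+x$ and $U^-=U-x$, and consider the events
$$\text{(a) }\ x\in Z\cap U,\qquad\text{(b) }\ x\in Z\setminus(U\cup M).$$
Each places $x$ in $Z$ and in no mask, keeps $x$ uniform, and leaves the other vertices unaffected. Conditioning on either therefore gives the same law $\mathsf P^*$ of $(x,U^-,Z,M_1,\dots,M_m)$. Both events have constant positive probability, so the scene is regular with $\mathsf P^*$-probability $1-o(1)$.

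*Step 1: crowded tests that escape the masks are coverable.* Let
$$F(U)=\{y\in L:\rho_y(U)\ge\theta/16\}\setminus\bigcup_if(M_i).$$
Then $\mathsf E|F(U)|\le e^{-k\theta/16}|L|=d^{-14}|L|$. Apply Lemma 2 with $\Phi=(U,M_1,\dots,M_m)$, $\Gamma=U$, $\kappa=1$ and the set $f(Z)\cap F(U)$. The conditioning event is (a), and the information is at most $\mathsf E|F(U)|$. By (4) and (7), the set $Q_0=f(Z)\cap F(U^+)$ satisfies
$$\mathsf P^*(Q_0\text{ is not }x\text{-coverable})\le2d^{-4}+o(1).\tag{8}$$

*Step 2: the other tests.* Call $y\in L$ *sparse* if $\rho_y\le\theta$, and let $\ell|X|$ be the number of sparse tests. Let $K(U)$ consist of the sparse tests and of those $y\in L$ with $|\rho_y(U)-\rho_y|>\theta/16$. Note that $256\epsilon/\theta^2\le d^{-6}$. By Lemma 6 and Chebyshev's inequality, the expected number of tests of the second kind is at most $d^{-6}|L|$.

The quantity $\Delta_{x,y}$ depends on $U$ only through $U^-$. The same two facts and (7) show that, except with $\mathsf P^*$-probability at most $d^{-6}|L|/|X|\le d^{-4}$,
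$$|\Delta_{x,y}-\mathsf E_U\Delta_{x,y}|\le\theta/16\quad\text{for all }y\in L.\tag{9}$$
Suppose that (9) holds and that $y\in L\setminus K(U^-)$ does not report $x$. Then $\rho_{y|x}\ge\rho_y/4>\theta/4$, and
$$\rho_y(U^+)=\rho_y(U^-)+\Delta_{x,y}\ge\rho_{y|x}-2\epsilon-\theta/8\ge\theta/16.$$
So under (9), every test in $L$ lies in $\bigcup_if(M_i)$, lies in $F(U^+)$, lies in $K(U^-)$, or reports $x$.

*Step 3: most vertices are reported often.* Let $\beta$ be the $\mathsf P^*$-probability that at most $r+k$ tests of $f(Z)$ report $x$. Suppose this event occurs, the scene is regular, $Q_0$ is $x$-coverable, and (9) holds.

By Lemma 1, the images of the masks, the set $Q_0$ and any $k$ further coverable sets leave at least $r+d-2k-1\ge r+2k$ tests of $f(Z)$ uncovered. By Step 2, at least $k$ of these lie in $K(U^-)$. Lemma 4 then shows that a $p$-random subset $Q$ of $f(Z)\cap K(U^-)$ fails to be $x$-coverable with probability at least $1/2$. Using (8), we get
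$$\sigma:=\mathsf P^*(Q\text{ is not }x\text{-coverable})\ge(\beta-3d^{-4})/2-o(1).$$

Now apply Lemma 2 with $\Phi=U$, $\Gamma=X\setminus U$, $\kappa=(1-\frac\pi{1-\epsilon})^m$ and a $p$-random subset of $f(Z)\cap K(U)$. The conditioning event is (b), so the lemma concerns the same $\sigma$. Bounding the information by the sum of the entropies of the observed tests gives
$$(1-\epsilon)|X|\,J(\pi,\sigma)\le\ell|X|\,h(p\theta)+d^{-6}|L|+o(t).$$
By (4) and (7), $\sigma\le4\ell/\Lambda+4d^{-4}+o(1)$. For large $t$, therefore,
$$\beta\le8\ell/\Lambda+12d^{-4}.\tag{10}$$

*Step 4: counting reports.* Under $\mathsf P^*$, the expected number of tests of $f(Z)\cap L$ that report $x$ is $|X|^{-1}\sum_{y\in L}v_y$. Since $f(Z)\subset L$ with probability $1-o(1)$, this is at least $(1-\beta)(r+k)-o(1)$. From $\ell<\lambda<\Lambda/32$ and (10) we have $\beta<1/2$. As $r>\lambda$, it follows for large $t$ that
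$$(1-\beta)(\lambda+k)\le\frac1{|X|}\sum_{y\in L}v_y.\tag{11}$$

By Lemma 5 and (6), the right side is less than $\lambda$. Hence $\lambda>k$. Concavity of $h$ then gives
$$h(\pi)=\Lambda\,h(2\theta/k)>k\,h(2\theta/k)\ge h(2\theta),$$
so $\theta<\pi/2$. Every sparse test thus has $v_y\le1/2$, and the right side of (11) is at most $\lambda-\ell/2$.

On the other hand, (10) gives $\beta(\lambda+k)\le2\lambda\beta\le\ell/2+24d^{-2}$. Substituting in (11) yields $k\le24d^{-2}$, a contradiction. ∎

## V. Comparison

An $r$-fold $d$-disjunct design can be obtained from a $d$-disjunct one in three ways:

1. Repeat every test $r$ times, as in [2].
2. Assign unrelated random images to all possible blocks, as in the upper bound of Theorem 3.
3. Inspect the given design as a whole, or replace it by another of the same size.

The first two methods are blockwise. For large $d$, Theorem 3 shows that the better of the two is always within a factor $O(\log^2d)$ of the best blockwise rule. For $r\le cd^2H/\log^2d$, the first method has exactly the optimal leading constant. This includes blocks of density at most $1/d$, the usual scale in group testing. There repetition is optimal for $r$ up to a constant multiple of $d$, and is beaten once $r$ exceeds a constant multiple of $d\log d$.

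The logarithmic gap for $\omega\le1/d$ reflects a classical one. Using optimal designs in the second method gives $\tau(d,1,\omega)\le H/R_1(d)$. With $r=1$ and $\omega$ small, Theorem 3 therefore contains the bound $R_1(d)=O(\log d/d^2)$ of [5]. Removing the logarithm from our lower bound would prove $R_1(d)=\Theta(1/d^2)$.

Our lower bounds do not apply to the third method, and an elementary argument shows that it is usually much cheaper. From a large $(d+1)$-disjunct design, delete the at most $t$ blocks that have a vertex in no other block. What remains is $d$-doubly disjunct, since one more block of the original design would cover a lone uncovered vertex. Thus $R_1(d+1)\le R_2(d)\le R_1(d)$, and
$$\prod_{d=1}^D\frac{R_1(d)}{R_2(d)}\le\frac{R_1(1)}{R_1(D+1)}=O(D^2).$$
For fixed $\delta>0$, the ratio $R_1(d)/R_2(d)$ can exceed $1+\delta$ for only $O(\log D)$ values $d\le D$. For most $d$, then, double disjunctness costs almost nothing in rate, and the factor 2 in Theorem 2 is the cost of using one blockwise rule for all designs.

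## VI. Conclusion

Among blockwise rules valid for all $d$-disjunct designs, the doubling construction of Kwan and Wang is asymptotically optimal for every $d\ge4$. Through Theorem 1, these are the designs used for five or more infected persons. For large $d$ and unrestricted blocks, $r$-fold repetition stays optimal up to $r=d^{2-o(1)}$.

We have not determined $\tau(2,2,1)$ or $\tau(3,2,1)$. Also, double disjunctness is only a sufficient condition for a tropical code. Our results do not decide whether a blockwise rule that assigns tests and delays directly can avoid the factor 2.
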